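# Square-Root and Cube-Root Laws for Stealthy Deception in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kim, Zhou, Benvenuti, Hu and Hale, a blue team hides a deception pattern from a red team's likelihood ratio test by weakening the pattern throughout the horizon. We ask instead on how few steps the blue team must leave the full-strength pattern. We assume a time-invariant pattern that stabilizes the position, a slowly varying reference velocity that is largest at the start, and a detection tolerance no smaller than the reciprocal of the test's threshold. Over a long horizon $T$, and among all causal controllers with bounded extra cost, the answer is of order $T^{1/2}$ for a zero reference and $T^{1/3}$ otherwise. We also find the order for every extra cost that is $o(T)$, and the exact leading constants in the scalar model. A single switch from honest to fully deceptive control is stealthy and drives the mean-square deception measure to $1$. In the scalar model with tolerance at most $1/40$, the stealthy controllers of the original family stay bounded away from $1$.

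## I. Introduction

An agent under observation may perturb its motion to spoil an adversary's inferences. The perturbation is useful only while the adversary trusts what it sees. Kim et al. [1] model this problem in linear-quadratic (LQ) control. A blue team has a feedback pattern that it would like to inject, and a red team that knows the pattern monitors a likelihood ratio. The blue team lowers a deception intensity $\lambda$ until detection is unlikely.

We determine how little of the pattern has to be given up. We allow any causal controller and count its *departures*, the steps on which it does not play the pattern exactly.

The answer comes from a particular feature of [1]: the primary cost ignores the position, while the pattern feeds it back. Under a stabilizing pattern, each step gives the red team a bounded expected amount of evidence. Under honest control the position wanders, and each step gives evidence of honesty proportional to the squared position. Hence $N$ honest steps earn credit of order $N^2$, or $N^3$ if the agent is moving, which pays for many deceptive steps. Our lower bounds show that no causal controller can do better without extra cost, and they quantify what extra cost buys.

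### A. Summary of Contributions

All results concern a known horizon $T\to\infty$, the stealthiness condition of [1], and Assumption 1 below.

1. In every dimension, we find the order of the least number of departures for each extra-cost budget $E_T=o(T)$ (Theorem 1). The lower bound covers nonlinear, randomized and history-dependent controllers.
2. We show that a single switch achieves asymptotically full deception. In the scalar model with tolerance at most $1/40$, no stealthy constant intensity in the well-posed range of [1] does so (Corollary 1).
3. In the scalar model, we find the exact leading constants (Theorems 2 and 3). For the parameters used in the experiments of [1], with no extra cost, the least number of departures is asymptotically about $4.76\,T^{1/3}$.

### B. Related Works

The closest work is [1], which builds on the continuous-time models of [2], [3]. It bounds the detection probability of a one-parameter family of controllers and gives no converse over other controllers. Likelihood-based and divergence-based designs of stealthy attacks appear in [4], [5].

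The idea of behaving well first and deviating later is not new. The CUSUM rule [6] discards accumulated credit, and Parras and Zazo [7] construct an optimal attack on a Bernoulli sequential test. Singh [8] proves that waiting for certification and then switching is optimal in a memoryless Bernoulli model. In our problem monitoring never stops, and the blue team steers a state that sets the rate at which evidence accumulates. This produces the sublinear exponents.

The square-root laws for covert communication [9] and covert control of Markov decision processes [10] limit how much an agent can deviate against every detector. Our laws concern how much honesty it needs against one specified detector. An initial coin flip, which we use for Theorem 3, also appears in [10]. The functional $\int_0^1B_s^2\,ds$ is classical in unit-root statistics [11].

### C. Notations

We write $|x|$ for the Euclidean norm, $\|x\|_R^2=x^\top Rx$, and $\langle x,x'\rangle_y=x^\top(\Sigma_y^2)^{-1}x'$, with associated norm $\|\cdot\|_y$. The norm of $L^2[0,1]$ is $\|\cdot\|_{L^2}$, and $B$ is a standard Brownian motion. Binary relative entropy is
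$$\mathrm{kl}(r,\rho)=r\log\frac r\rho+(1-r)\log\frac{1-r}{1-\rho}.$$
We write $a_T\sim b_T$ if $a_T/b_T\to1$, and $a_T\asymp b_T$ if the ratio is eventually between two positive constants. The symbols $O_P$ and $o_P$ denote orders in probability.

## II. Preliminaries and Problem Statements

### A. The Deception Model

Following [1], the velocity and position in $\mathbb R^n$ obey
$$v_{t+1}=v_t+\alpha_t+Z_t,\qquad p_{t+1}=p_t+v_t+\beta_t+Y_t. \tag{1}$$
The initial state is deterministic. The noises $Z_t\sim\mathcal N(0,\Sigma_z^2)$ and $Y_t\sim\mathcal N(0,\Sigma_y^2)$ are all independent. The primary cost is
$$J^{\rm primary}=\tfrac12\mathbb E\Big[\sum_{t<T}\big(\|\alpha_t\|_{R_\alpha}^2+\|\beta_t\|_{R_\beta}^2+\|v_t-\bar v_t\|_{R_v}^2\big)+\|v_T-\bar v_T\|_{T_v}^2\Big].$$
All weights and covariances are positive definite. The minimum $J_{\min}$ is attained by $\beta\equiv0$ and a velocity feedback $\alpha_t^0(v_t)$, which we call *honest control*.

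The deception pattern is $f_t=F^bv_t+F^cp_t+f^d$. The red team tests $\mathsf H_0:\beta_t=0$ against $\mathsf H_1:\beta_t=f_t$ using
$$S_t:=\log L_t=\sum_{k<t}\Big(\langle f_k,\beta_k+Y_k\rangle_y-\tfrac12\|f_k\|_y^2\Big). \tag{2}$$
Given a threshold $U>1$ and a tolerance $\varepsilon$, a controller is *stealthy* if
$$\mathbb P(S_t\ge\log U)\le\varepsilon\quad\text{for all }t\le T. \tag{3}$$

The controller of [1] with intensity $\lambda$ is the affine feedback that minimizes $J^{\rm primary}-\lambda\mathbb ES_T$. For $n=1$ it exists for $0\le\lambda\le R_\beta\Sigma_y^2$. The two endpoints give $(\alpha^0,0)$ and $(\alpha^0,f)$ [1, Theorem 1 and Corollary 1].

**Assumption 1.** The pattern is time-invariant, and $\Phi:=I+F^c$ has spectral radius less than $1$. The reference is $\bar v_t=\varphi(t/T)$, where $\varphi$ is Lipschitz and $|\varphi(s)|\le|\varphi(0)|$ on $[0,1]$. The tolerance satisfies $1/U\le\varepsilon<1$. The function $\varphi$ and all other model parameters do not depend on $T$.

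The parameters used in the experiments of [1] satisfy this assumption. Note that it makes $F^c$ invertible.

### B. Problem Statements

Let $\mathcal F_t$ be generated by the noise before time $t$ and an independent random seed.

**Definition 1.** A *controller* consists of square-integrable adapted inputs $\alpha,\beta$ and a set of departures $\mathcal T\subseteq\{0,\dots,T-1\}$. We require $\{t\in\mathcal T\}\in\mathcal F_t$, and $\beta_t=f_t$ for $t\notin\mathcal T$. Its *extra cost* is
$$J^{\rm primary}-J_{\min}-\tfrac12\mathbb E\sum_{t\notin\mathcal T}\|f_t\|_{R_\beta}^2 .$$
Given a budget $E_T\ge0$, let $N_T^*$ be the least $N$ for which some stealthy controller has $|\mathcal T|\le N$ almost surely and extra cost at most $E_T$.

The extra cost is the part of the excess primary cost that is not spent on playing the pattern. The input $\alpha$ may be changed at every step.

**Problem 1.** Find the order of $N_T^*$, and compare the resulting deception with that of a constant intensity.

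**Problem 2.** Find the leading constant of $N_T^*$ in the scalar model.

**Problem 3.** Evaluate these limits for the parameters of [1].

## III. The Least Number of Departures

This section solves Problem 1. With the convention $1/0=\infty$, define
$$s_T:=\min\Big\{\Big(\frac{T}{1+E_T}\Big)^{1/2},\ \Big(\frac{T}{|\varphi(0)|^2}\Big)^{1/3}\Big\}.$$

**Theorem 1 (Order in every dimension).** Under Assumption 1, if $E_T=o(T)$, then $N_T^*\asymp s_T$. For $E_T=0$, this order is attained by the *single-switch controller*, which is honest for $\lceil xs_T\rceil$ steps and plays $(\alpha^0,f)$ afterwards. Here $x$ is a sufficiently large constant.

The proof is in Appendix B.

**Remark 1.** A pattern without feedback behaves differently. If $F^b=F^c=0$, $f^d\ne0$ and $E_T=o(T)$, then (2) gives $2S_T=\|f^d\|_y^2(T-2|\mathcal T|)+o_P(T)$. At least $(1/2-o(1))T$ departures are then needed.

The remaining results use some model constants. The Riccati recursion of the primary task is
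$$P_T=T_v,\qquad H_t=R_\alpha+P_{t+1},\qquad K_t=H_t^{-1}P_{t+1},\qquad P_t=R_v+R_\alpha-R_\alpha H_t^{-1}R_\alpha .$$
Let $P,H,K$ be the limits as $T-t\to\infty$, which exist by Lemma 1. Let $(\tilde w,\tilde p)$ be the stationary solution of
$$\tilde w_{t+1}=(I-K)\tilde w_t+Z_t,\qquad \tilde p_{t+1}=\Phi\tilde p_t+(I+F^b)\tilde w_t+Y_t. \tag{4}$$
Put $\tilde f_t=F^b\tilde w_t+F^c\tilde p_t$ and
$$\nu:=\int_0^1\|\varphi(s)\|_y^2\,ds+\mathbb E\|\tilde f_0\|_y^2,\qquad \Gamma:=\Sigma_y^2+K^{-1}\Sigma_z^2K^{-\top}.$$
Here $\nu/2$ is the evidence per step under full deception, and $\Gamma$ is the diffusion matrix of the honest position. Let $\nu_{1/2}$ be the value of $\nu$ for the halved pattern $(F^b/2,F^c/2,f^d/2)$.

Let $(v^1,p^1,f^1)$ be the trajectory of $(\alpha^0,f)$, driven by the same noise as the controller under study. We use the mean-square form of the deception measure of [1]:
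$$D^2:=\frac{\mathbb E\sum_{t<T}|\beta_t|^2}{\mathbb E\sum_{t<T}|f_t^1|^2}.$$

**Corollary 1 (Separation from constant intensities).** Let Assumption 1 hold.

(a) The single-switch controller of Theorem 1 is stealthy for large $T$ and satisfies $\mathbb E\sum_t|\beta_t-f_t^1|^2=o(T)$. In particular, $D\to1$.

(b) Let $n=1$ and $\varepsilon\le1/40$. Every sequence of stealthy controllers of [1] with intensities $\lambda_T\in[0,R_\beta\Sigma_y^2]$ satisfies $\limsup D^2\le\nu_{1/2}/\nu<1$.

The proof is in Appendix C.

## IV. Exact Limits in the Scalar Model

This section solves Problem 2. For $n=1$, put
$$\kappa:=\frac{\nu\Sigma_y^2}{(F^c)^2},\qquad m:=\frac1{R_\beta}+\frac1{R_v}.$$
Roughly speaking, the squared positions at departures must sum to $\kappa T$. An added position drift $\mu$ costs at least $\mu^2/(2m)$ per step.

### A. The Diffusive Regime

Let $\Psi(z):=\mathbb P(\int_0^1B_s^2\,ds>z)$. It is continuous and strictly decreasing from $1$ to $0$. For $E\ge0$, let $z(\varepsilon,E)$ be the unique $z>0$ with
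$$\Psi(z)\le1-\varepsilon,\qquad \mathrm{kl}\big(1-\varepsilon,\Psi(z)\big)=\frac{mE}{\Gamma}. \tag{5}$$

**Theorem 2 (Square-root law).** Under Assumption 1, let $n=1$, $\varphi\equiv0$ and $E_T\to E<\infty$. Then
$$N_T^*\sim\sqrt{\frac{\kappa T}{\Gamma\, z(\varepsilon,E)}}.$$

The proof is in Appendix D. For $E=0$, the number $z$ is the $\varepsilon$-quantile of $\int_0^1B_s^2\,ds$, and a single switch is asymptotically optimal.

### B. The Drift Regime

For $a,b\ge0$, define
$$g(a,b):=\sup_{\|\psi\|_{L^2}\le1}\Big\|s\mapsto as+b\int_0^s\psi\Big\|_{L^2}.$$
This function is continuous, nondecreasing in each argument and homogeneous of degree one. We have $g(a,0)=a/\sqrt3$, and Wirtinger's inequality gives $g(0,b)=2b/\pi$.

**Theorem 3 (Cube-root law and large budgets).** Under Assumption 1, let $n=1$ and $E_T=o(T)$. Suppose that $\varphi(0)\ne0$ or $E_T\to\infty$. Then $N_T^*\sim x_T$, where $x_T>0$ solves
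$$g\Big(|\varphi(0)|\,x_T^{3/2},\ x_T\sqrt{\tfrac{2mE_T}{1-\varepsilon}}\Big)^2=\kappa T. \tag{6}$$
In particular:

(a) If $\varphi(0)\ne0$ and $E_T=o(T^{1/3})$, then $N_T^*\sim\big(3\kappa T/\varphi(0)^2\big)^{1/3}$.

(b) If $E_T/T^{1/3}\to\infty$, or if $\varphi\equiv0$ and $E_T\to\infty$, then $N_T^*\sim\pi\sqrt{(1-\varepsilon)\kappa T/(8mE_T)}$.

The proof is in Appendix E. In case (a), the leading term does not depend on the tolerance, and a single switch is again asymptotically optimal.

**Remark 2.** The lower bounds use (3) only at $t=T$. They therefore also hold if $\varepsilon$ bounds the probability of ever crossing $\log U$. For our constructions, that probability is at most $\varepsilon+1/U+o(1)$. As in [1], condition (3) has no acceptance boundary. The lower bounds do not apply to a red team that stops watching once it accepts $\mathsf H_0$.

## V. Numerical Example

For Problem 3, take the parameters of [1]:
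$$\Sigma_z^2=\Sigma_y^2=0.05,\quad R_\alpha=R_v=T_v=1,\quad R_\beta=10,$$
$$F^b=0.5,\quad F^c=-0.1,\quad f^d=0,\quad U=99,\quad\varepsilon=0.02.$$
Then $K=(\sqrt5-1)/2$, $\Gamma\approx0.1809$ and $m=1.1$. The stationary covariance of (4) gives $\mathbb E\tilde f_0^2\approx0.02635$, and approximately $0.00886$ for the halved pattern. Inverting the Cameron–Martin formula $\mathbb E\exp(-s\int_0^1B^2)=(\cosh\sqrt{2s})^{-1/2}$ [12] gives $z(0.02,0)\approx0.0415$.

| Reference | $\kappa$ | $N_T^*$ for $E_T=0$ | Limit of $D$, single switch | Upper bound on $\limsup D$, constant $\lambda$ |
|---|---|---|---|---|
| $\bar v_t=1-t/T$, as in [1] | $35.97$ | $4.76\,T^{1/3}$ | $1$ | $0.976$ |
| $\bar v_t=0$ | $2.635$ | $18.7\,T^{1/2}$ | $1$ | $0.580$ |

These are rounded evaluations of the asymptotic formulas. They are not simulations, and they make no claim about the horizon $T=20$ used in [1].

## VI. Conclusion

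Under Assumption 1, a blue team can stay stealthy while playing its full pattern on all but a vanishing fraction of a long horizon. We found the least number of exceptions up to constants in every dimension, and to leading order in the scalar model. Exact constants in higher dimensions remain open. The constructions exploit the unlimited memory of the statistic (2), so another question is how many departures a test that discards old evidence can force.

## Appendix

### A. Supporting Lemmas

Throughout, Assumption 1 holds and $E_T=o(T)$, so $s_T\to\infty$. Constants $c,C>0$ depend only on the model. In this subsection we consider any sequence of controllers with extra cost at most $E_T$ and $|\mathcal T|\le N$, where $1\le N=O(s_T)$.

Define
$$a_t=\alpha_t-\alpha_t^0(v_t),\qquad \zeta_t=K^{-1}H^{-1/2}H_t^{1/2}a_t,\qquad \mu_t=\beta_t+\zeta_t,$$
$$w_t=v_t-\bar v_t,\qquad q_t=p_t+K^{-1}w_t,\qquad \eta_t=Y_t+K^{-1}Z_t.$$
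Choosing $\alpha_t$ is equivalent to choosing $\zeta_t$. The $\eta_t$ are independent $\mathcal N(0,\Gamma)$. The coordinate $q_t$ is the usual Beveridge–Nelson correction, which adds to the position the displacement still to come from the current velocity error. Put
$$\mathcal E=\tfrac12\sum_{t<T}\|\zeta_t\|_{R_v}^2+\tfrac12\sum_{t\in\mathcal T}\|\beta_t\|_{R_\beta}^2,\qquad M=1+\sqrt{\mathcal E}+\max_{t<T}(|Y_t|+|Z_t|).$$
We write $O(M)$ for a term bounded pathwise by a constant times $M$, uniformly in $t$.

**Lemma 1 (Reduced dynamics).** The limits $P,H,K$ exist, and the extra cost equals $\mathbb E\mathcal E$. Moreover, $f_t=F^cq_t+O(M)$ and
$$q_{t+1}=\begin{cases}q_t+\bar v_t+\mu_t+\eta_t+e_t,&t\in\mathcal T,\\ \Phi q_t+O(M),&t\notin\mathcal T,\end{cases}\qquad\text{with }\sum_{t<T}|e_t|\le CM. \tag{7}$$
Finally, $NM^2=o_P(T)$.

*Proof.* For $t<T$ we have $R_v\preceq P_t\preceq R_v+R_\alpha$. Thus the matrices $I-K_t=H_t^{-1}R_\alpha$ contract $\|\cdot\|_{R_\alpha}$ by a common factor $r_0<1$. The identity
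$$P_t-P_{t+1}=(I-K_t)^\top(P_{t+1}-P_{t+2})(I-K_{t+1})$$
shows that the limits exist and $\|P_t-P\|\le Cr_0^{T-t}$. The limiting Riccati equation reads $K^\top HK=R_v$, so $\|\zeta_t\|_{R_v}=\|a_t\|_{H_t}$.

Dynamic programming gives $\alpha_t^0(v)=-K_t(v-\hat v_{t+1})$, where
$$\hat v_T=\bar v_T,\qquad \hat v_t-\bar v_t=(I-P_t^{-1}R_v)(\hat v_{t+1}-\bar v_t).$$
Completing squares gives $J^{\rm primary}-J_{\min}=\frac12\mathbb E\sum_t(\|a_t\|_{H_t}^2+\|\beta_t\|_{R_\beta}^2)$. This proves the formula for the extra cost.

The matrices $I-P_t^{-1}R_v$ contract $\|\cdot\|_{R_v}$ uniformly, and $\varphi$ is Lipschitz. Hence $|\hat v_t-\bar v_t|\le C/T$, and
$$w_{t+1}=(I-K_t)w_t+a_t+Z_t+O(1/T). \tag{8}$$
It follows that $w_t=O(M)$, which gives the formula for $f_t$ and the second case of (7). By (1) and (8), the first case holds with
$$e_t=(I-K^{-1}K_t)w_t+(K^{-1}a_t-\zeta_t)+O(1/T).$$
This satisfies $|e_t|\le C(r_0^{T-t}M+1/T)$.

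The last claim follows from $M^2=O_P(\log T+E_T)$ and $N=O(\sqrt{T/(1+E_T)})$. ∎

**Lemma 2 (Evidence under full deception).** We have $T^{-1}\sum_{t<T}\|f_t^1\|_y^2\to\nu$ in $L^1$, and $\nu>0$. The Gaussian vectors $f_t^1$ have uniformly bounded means and covariances.

*Proof.* Let $\bar p_t=-(F^c)^{-1}((I+F^b)\bar v_t+f^d)$ and $w_t^1=v_t^1-\bar v_t$. Then
$$f_t^1=-\bar v_t+F^bw_t^1+F^c(p_t^1-\bar p_t).$$
By (8), $w_t^1$ has bounded second moments. The pair $(w^1,p^1-\bar p)$ obeys the stable system (4), with additional inputs $O(1/T)$ and $(K-K_t)w_t^1$. The expected sum of squares of these inputs is bounded. Therefore
$$\mathbb E\sum_{t<T}|f_t^1+\bar v_t-\tilde f_t|^2=O(1).$$
The limit follows from the ergodic theorem for $\tilde f$, since $\sum_t\langle\bar v_t,\tilde f_t\rangle_y$ has mean zero and variance $O(T)$. Finally, $\tilde f_{t+1}$ has the nondegenerate independent summand $F^cY_t$, so $\nu>0$. ∎

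We next index time by departures. Extend the noise beyond the horizon, and treat each $t\ge T$ as a dummy departure with $\mu_t=0$. Put $\iota_t=\bar v_t+\mu_t+\eta_t$ for $t<T$ and $\iota_t=\eta_t$ otherwise. Let $t_0<\dots<t_{N-1}$ be the first $N$ departure times. They are bounded stopping times, so $\eta_{t_j}$ is $\mathcal N(0,\Gamma)$ and independent of $\mathcal F_{t_j}$. In particular, the $\eta_{t_j}$ are independent.

**Lemma 3 (Largest excursion).** The variable $Q:=\max_{t\le T}|q_t|$ satisfies
$$NQ^2=O_P\big(N^3|\varphi(0)|^2+N^2(1+E_T)\big)+o_P(T).$$
In particular, $NQ^2=O_P(T)$.

*Proof.* Let $W_j=\sum_{i<j}\iota_{t_i}$. By (7), each run of consecutive departures moves $q$ by at most $2\max_j|W_j|+CM$. Every other step applies $\Phi$ and adds $O(M)$. Unrolling (7) therefore gives
$$Q\le C\Big(\sum_{k\ge0}\|\Phi^k\|\Big)\Big(\max_{j\le N}|W_j|+M\Big).$$
The Cauchy–Schwarz and Doob inequalities give $\max_j|W_j|\le N|\varphi(0)|+C\sqrt{N\mathcal E}+O_P(\sqrt N)$. Now use Lemma 1. ∎

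The next lemma reduces detection to the size of the credit
$$G_T:=\sum_{t\in\mathcal T}\|F^cq_t\|_y^2 .$$

**Lemma 4 (Balance of evidence).** Fix $\delta\in(0,1)$.

(i) $\mathbb P(S_T<\log U)\le\mathbb P(G_T\ge(1-\delta)\nu T)+o(1)$.

(ii) If $\mathcal T=\{0,\dots,N-1\}$ and $N\to\infty$, then
$$\mathbb P\Big(\max_{N\le t\le T}S_t\ge\log U\Big)\le\mathbb P(G_T\le(1+\delta)\nu T)+o(1).$$

(iii) If $\langle f_t,\beta_t\rangle_y\le0$ for all $t<k$, then $\mathbb P(\max_{t\le k}S_t\ge\log U)\le1/U$.

*Proof.* We have $\mathbb E[L_{t+1}\mid\mathcal F_t]=L_t\exp\langle f_t,\beta_t\rangle_y$. Part (iii) is thus Ville's maximal inequality for nonnegative supermartingales.

Let $V_t^{\rm off}$ be the sum of $\|f_k\|_y^2$ over departures $k<t$. Let $V_t^{\rm on}$ be the sum over the other $k<t$, and put $V_t=V_t^{\rm on}+V_t^{\rm off}$. By (2),
$$2S_t=V_t^{\rm on}-V_t^{\rm off}+2\sum_{k<t,\,k\in\mathcal T}\langle f_k,\beta_k\rangle_y+2\sum_{k<t}\langle f_k,Y_k\rangle_y .$$
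Fix $\gamma>0$. The third term is at most $\gamma V_t+C\mathcal E/\gamma$ in absolute value. Ville's inequality for the martingales $\exp(\pm\gamma\sum_{k<t}\langle f_k,Y_k\rangle_y-\gamma^2V_t/2)$ bounds the absolute value of the fourth by $\gamma V_t+O_P(1)$. Hence, uniformly in $t\le T$,
$$|2S_t-V_t^{\rm on}+V_t^{\rm off}|\le2\gamma V_t+O_P(1+E_T). \tag{9}$$
Lemma 1 also gives
$$\sqrt{V_T^{\rm off}}=\sqrt{G_T}+o_P(\sqrt T). \tag{10}$$

It remains to estimate $V_T^{\rm on}$. Put $d_t^v=v_t-v_t^1$ and $d_t^p=p_t-p_t^1$. Since $d_0^v=0$ and $d_{t+1}^v=(I-K_t)d_t^v+a_t$, we have $\sum_t|d_t^v|^2\le C\mathcal E$. Also $|d_t^p|\le C(Q+M)$, and
$$d_{t+1}^p=\Phi d_t^p+(I+F^b)d_t^v\qquad(t\notin\mathcal T). \tag{11}$$

For (i), let $\ell=\lceil\log^2T\rceil$. Call $t$ *clean* if $t\ge\ell$ and $[t-\ell,t]$ contains no departure. Iterating (11) $\ell$ times and applying Young's convolution inequality gives
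$$\sum_{t\text{ clean}}|f_t-f_t^1|^2\le CT\|\Phi^\ell\|^2(Q+M)^2+C\mathcal E=o_P(T).$$
At most $(N+1)(\ell+1)$ steps are not clean, and $\max_t|f_t^1|^2=O_P(\log T)$. These steps contribute $o_P(T)$ to $\sum_t\|f_t^1\|_y^2$. Lemma 2 now gives $V_T^{\rm on}\ge\nu T-o_P(T)$. Part (i) follows from (9) and (10) with $\gamma$ small.

For (ii), equation (11) holds for every $t\ge N$. Thus
$$\sum_{t\ge N}|f_t-f_t^1|^2\le C(Q+M)^2,$$
which is $o_P(T)$ by Lemmas 1 and 3 because $N\to\infty$. Hence $V_T^{\rm on}\le\nu T+o_P(T)$. For $t\ge N$ we have $V_t^{\rm off}=V_T^{\rm off}$, so (9) and (10) prove (ii). ∎

For $n=1$, the Cauchy–Schwarz inequality gives $\mu_t^2\le m(R_\beta\beta_t^2+R_v\zeta_t^2)$, and hence
$$\sum_{j<N}\mu_{t_j}^2\le2m\mathcal E. \tag{12}$$
A drift $\mu_t$ costs exactly $\mu_t^2/(2m)$ when it is split as
$$\beta_t=\frac{\mu_t}{mR_\beta},\qquad\zeta_t=\frac{\mu_t}{mR_v}. \tag{13}$$

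The next lemma bounds the effect of every adaptive schedule of departures by one reflected walk.

**Lemma 5 (Reflection).** Let $n=1$. Let $\sigma_t$ be the sign of $q_t$, with $\sigma_t=1$ if $q_t=0$ or $t\ge T$. Define
$$\Delta_j=\sigma_{t_j}\iota_{t_j},\qquad\Lambda_0=0,\qquad\Lambda_{j+1}=\max\{\Lambda_j+\Delta_j,0\}.$$
Then, for every $\delta\in(0,1)$,
$$\mathbb P(S_T<\log U)\le\mathbb P\Big(\sum_{j<N}\Lambda_j^2\ge(1-\delta)\kappa T\Big)+o(1).$$

*Proof.* Let $j(t)$ count the departures before $t$. We show by induction that, for a large constant $C_0$,
$$|q_t|\le\Lambda_{j(t)}+C_0M+\sum_{k<t}|e_k|\qquad(t\le T).$$
This holds at $t=0$. If $t\notin\mathcal T$, then $|\Phi|<1$ gives
$$|q_{t+1}|\le|\Phi||q_t|+CM\le\max\{|q_t|,C_0M\}.$$
If $t=t_j$, then $\sigma_tq_{t+1}=|q_t|+\Delta_j+e_t$. When this is nonnegative, the induction step follows from $\Lambda_j+\Delta_j\le\Lambda_{j+1}$. When it is negative, $|q_{t+1}|\le|\Delta_j|+|e_t|\le C_0M+|e_t|$.

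Consequently,
$$\Big(\sum_{t\in\mathcal T}q_t^2\Big)^{1/2}\le\Big(\sum_{j<N}\Lambda_j^2\Big)^{1/2}+o_P(\sqrt T).$$
Now apply Lemma 4(i) with $\delta/2$. ∎

For a drift $u$ on $[0,1]$, write $X_s^u=B_s+\int_0^su$. Call $u$ *$k$-simple* if it is bounded, vanishes on $[0,1/k)$, and on each later interval $[i/k,(i+1)/k)$ equals a fixed Borel function of $B_{1/k},\dots,B_{i/k}$.

**Lemma 6 (Steering).** Let $n=1$ and $0<z'<z(\varepsilon,E)$. For some $k$ there is a $k$-simple drift $u$ with
$$\mathbb P(\|X^u\|_{L^2}^2>z')>1-\varepsilon,$$
such that either $u\equiv0$ or $\frac12\mathbb E\int_0^1u^2<mE/\Gamma$.

*Proof.* Put $\rho=\Psi(z')$. If $\rho>1-\varepsilon$, take $u\equiv0$. Otherwise, (5) gives $\mathrm{kl}(1-\varepsilon,\rho)<mE/\Gamma$. Choose $r\in(1-\varepsilon,1)$ with $\mathrm{kl}(r,\rho)<mE/\Gamma$.

The Boué–Dupuis formula [13] states that, for bounded Borel $h$ on $C[0,1]$,
$$\log\mathbb Ee^{h(B)}=\sup_u\mathbb E\Big[h(X^u)-\tfrac12\int_0^1u^2\Big].$$
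The supremum is over square-integrable drifts that are progressively measurable for the augmented Brownian filtration.

Take $h=\theta\mathbb I_A$, where $A=\{x:\|x\|_{L^2}^2>z'\}$. Write $r_u=\mathbb P(X^u\in A)$ and $c_u=\frac12\mathbb E\int u^2$. The formula, applied for all real $\theta$, gives
$$c_u\ge\sup_\theta\big[\theta r_u-\log(1-\rho+\rho e^\theta)\big]=\mathrm{kl}(r_u,\rho).$$
Now choose $\theta$ so that the strictly concave function $y\mapsto\theta y-\mathrm{kl}(y,\rho)$ is maximized at $r$. Its maximum is $\log(1-\rho+\rho e^\theta)$. Along a maximizing sequence of drifts we must therefore have $r_u\to r$ and $c_u\to\mathrm{kl}(r,\rho)$.

Some drift thus has $r_u>1-\varepsilon$ and $c_u<mE/\Gamma$. Since $A$ is open, both inequalities survive small perturbations of $u$ in $L^2(ds\times d\mathbb P)$. Simple drifts are dense: approximate by bounded adapted step processes, condition their values on the past of a finer dyadic grid, and set the first cell to zero. ∎

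### B. Proof of Theorem 1

*Lower bound.* Suppose that $N_T^*/s_T\to0$ along a subsequence, and take $N=\max\{N_T^*,1\}$. For the corresponding stealthy controllers, Lemma 3 gives $G_T\le CNQ^2=o_P(T)$. Lemma 4(i) then gives $\mathbb P(S_T\ge\log U)\to1$, contradicting (3).

*Upper bound.* For $d\in\mathbb R^n$, put
$$A_N(d)=\Big(\sum_{t<N}\Big|td+\sum_{k<t}\eta_k\Big|^2\Big)^{1/2}.$$
We claim that there is $\delta_0>0$ such that, for all large $N$ and all $d$,
$$\mathbb P\big(A_N(d)\le\delta_0(N^{3/2}|d|+N)\big)\le\varepsilon/2. \tag{14}$$
Consider any sequence of pairs $(N,d)$ with $N\to\infty$. By Donsker's theorem, $A_N(d)/(N^{3/2}|d|+N)$ converges in law along a subsequence to $\|as+b\Gamma^{1/2}B_s\|_{L^2}$, where $b\ge0$ and $|a|+b=1$. This limit is almost surely positive. Hence no sequence can violate (14) with $\delta_0\to0$, which proves the claim.

Let $N=\lceil xs_T\rceil$ with $x\ge1$. On the first $N$ steps, use $\beta_t=0$ and $\zeta_t=\bar\zeta$, where
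$$\tfrac12N\|\bar\zeta\|_{R_v}^2=E_T,\qquad\bar\zeta^\top\varphi(0)\ge0.$$
Afterwards play $(\alpha^0,f)$. The extra cost is $E_T$, and for $E_T=0$ this is the single-switch controller.

Put $d=\varphi(0)+\bar\zeta$. Since $\sum_{k<N}|\bar v_k-\varphi(0)|=O(N^2/T)=O(1)$, equation (7) gives $q_t=td+\sum_{k<t}\eta_k+O(M)$ for $t\le N$. Thus $\sqrt{G_T}\ge cA_N(d)-o_P(\sqrt T)$. Moreover,
$$N^3|d|^2+N^2\ge c\big(N^3|\varphi(0)|^2+N^2(1+E_T)\big)\ge cx^2T.$$
For a large constant $x$, (14) gives $\mathbb P(G_T\le2\nu T)\le\varepsilon/2+o(1)$. Lemma 4(ii) verifies (3) for $t\ge N$ when $T$ is large. Lemma 4(iii) and $1/U\le\varepsilon$ verify it for $t\le N$. ∎

### C. Proof of Corollary 1

(a) Stealthiness was proved above. The first $N$ steps contribute $O(N)$ to $\mathbb E\sum_t|\beta_t-f_t^1|^2$. For $t\ge N$,
$$\beta_t-f_t^1=F^c\Phi^{t-N}(p_N-p_N^1).$$
By (7), $\mathbb E|p_N-p_N^1|^2=O(N^2|\varphi(0)|^2+N+\log T)=o(T)$. The denominator of $D^2$ is of order $T$ by Lemma 2, so $D\to1$.

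(b) Under an affine controller, $X=S_T-\mathbb ES_T$ has the form $\sum_i(a_i(\xi_i^2-1)+b_i\xi_i)$ with independent standard normal $\xi_i$. Its variance is $\sum_i(2a_i^2+b_i^2)$, and its fourth cumulant is $48\sum_i(a_i^4+a_i^2b_i^2)$. Hence $\mathbb EX^4\le15(\mathbb EX^2)^2$.

We use a standard fourth-moment argument, as in [14]. If $X$ is not identically zero, normalize it so that $\mathbb EX^2=1$. Put $u_\pm=\mathbb E(X^\pm)^4$ and $\rho=\mathbb P(X>0)$. Hölder's inequality gives
$$\mathbb EX^-=\mathbb EX^+\le u_+^{1/4}\rho^{3/4},\qquad\mathbb E(X^\pm)^2\le(\mathbb EX^\pm)^{2/3}u_\pm^{1/3}.$$
Therefore $1\le\rho^{1/2}u_+^{1/6}(u_+^{1/3}+u_-^{1/3})\le2^{2/3}\sqrt{15\rho}$, and so $\rho>1/40$. In all cases $\mathbb P(S_T\ge\mathbb ES_T)>1/40$. Stealthiness thus forces $\mathbb ES_T<\log U$.

The controller $(\alpha^0,f/2)$ has $\mathbb ES_T=0$ by (2). Write $\beta^{\rm half}$ for its second input. Comparing it with the minimizer of $J^{\rm primary}-\lambda\mathbb ES_T$ gives
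$$\tfrac{R_\beta}2\,\mathbb E\sum_t\beta_t^2\le J^{\rm primary}-J_{\min}\le\tfrac{R_\beta}2\,\mathbb E\sum_t(\beta_t^{\rm half})^2+\lambda\log U.$$
Lemma 2 applies to both the full and the halved pattern, so $\limsup D^2\le\nu_{1/2}/\nu$.

It remains to prove $\nu_{1/2}<\nu$. For the pattern scaled by $\theta\in\{1/2,1\}$, the stationary input has the frequency representation
$$\frac{(F^b(z-1)+F^c)\tilde w+F^cY}{(z-1)/\theta-F^c},\qquad|z|=1.$$
The numerator does not depend on $\theta$ and has positive spectral density. The squared modulus of the denominator is $|z-1|^2(\theta^{-2}+F^c\theta^{-1})+(F^c)^2$. Its value at $\theta=1/2$ exceeds its value at $\theta=1$ by $(3+F^c)|z-1|^2$. This is positive for $z\ne1$ because $F^c>-2$. The halved pattern therefore has strictly smaller stationary variance. ∎

### D. Proof of Theorem 2

Write $z=z(\varepsilon,E)$ and $x^*=\sqrt{\kappa/(\Gamma z)}$.

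*Lower bound.* Fix $0<x<x^*$. Suppose that, along a subsequence, there are stealthy controllers within the budget with at most $N=\lfloor x\sqrt T\rfloor$ departures.

In Lemma 5, the variables $\Delta_0,\dots,\Delta_{j-1}$ are $\mathcal F_{t_j}$-measurable. Given $\mathcal F_{t_j}$, the law of $\Delta_j$ is $\mathcal N(\sigma_{t_j}\mu_{t_j},\Gamma)$. Let $\mathbb P^0=\mathcal N(0,\Gamma)^{\otimes N}$. The chain rule and convexity of relative entropy, together with (12), give
$$\mathrm{KL}\big(\mathrm{Law}(\Delta_0,\dots,\Delta_{N-1})\,\|\,\mathbb P^0\big)\le\frac1{2\Gamma}\mathbb E\sum_{j<N}\mu_{t_j}^2\le\frac{mE_T}\Gamma. \tag{15}$$

Let $A_T=\{\sum_{j<N}\Lambda_j^2\ge(1-\delta)\kappa T\}$. By Lemma 5 and (3), $\liminf\mathbb P(A_T)\ge1-\varepsilon$.

Under $\mathbb P^0$, the process $\Lambda$ is a centered random walk minus its running minimum. By Lévy's theorem [12], Brownian motion minus its running minimum has the law of $|B|$. Donsker's theorem therefore gives
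$$\mathbb P^0(A_T)\to\rho:=\Psi\Big(\frac{(1-\delta)\kappa}{\Gamma x^2}\Big).$$
For small $\delta$ we have $0<\rho<\Psi(z)\le1-\varepsilon$. Applying the data-processing inequality to (15) and taking limits yields
$$\mathrm{kl}(1-\varepsilon,\rho)\le mE/\Gamma=\mathrm{kl}(1-\varepsilon,\Psi(z)).$$
This is impossible, because $\mathrm{kl}(1-\varepsilon,\cdot)$ is strictly decreasing on $(0,1-\varepsilon]$.

*Upper bound.* Fix $x>x^*$ and put $z'=\kappa/(\Gamma x^2)<z$. Take a $k$-simple drift $u$ from Lemma 6, and let $N=k\lceil x\sqrt T/k\rceil$. On an enlarged probability space, represent
$$\eta_t=\sqrt{\Gamma N}\,(B_{(t+1)/N}-B_{t/N})\qquad(t<N).$$
On the first $N$ steps, apply $\mu_t=\sqrt{\Gamma/N}\,u(t/N)$, split as in (13). Afterwards play $(\alpha^0,f)$.

This controller is adapted, since $u(t/N)$ depends only on $\eta_0,\dots,\eta_{t-1}$. Its extra cost is $\frac\Gamma{2m}\mathbb E\int u^2$, which is at most $E_T$ for large $T$. By (7),
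$$q_t=\sqrt{\Gamma N}\,X^u_{t/N}+O(M)\qquad(t\le N).$$
We check (3) on three ranges of time.

- For $t\le N/k$ we have $\beta=0$ on all earlier steps, so Lemma 4(iii) applies.
- For $N/k\le t\le N$, inequality (9) with $\gamma=1/4$ gives $2S_t\le-\frac12V_{N/k}^{\rm off}+O_P(1)$. The variable $V_{N/k}^{\rm off}/N^2$ converges in law to a positive multiple of $\int_0^{1/k}B^2$. The probability of a crossing in this range therefore tends to zero.
- For $t\ge N$, note that $\sum_{t<N}q_t^2/(\Gamma N^2)$ converges in law to $\|X^u\|_{L^2}^2$. Lemma 4(ii) bounds the crossing probability by $\mathbb P(\|X^u\|_{L^2}^2\le(1+\delta)z')+o(1)$. This is less than $\varepsilon$ for small $\delta$ and large $T$.

Thus $\limsup N_T^*/\sqrt T\le x$ for every $x>x^*$. ∎

### E. Proof of Theorem 3

By symmetry, assume $\varphi(0)\ge0$. Since $g(a,b)$ is comparable to $a+b$, the hypotheses give $x_T\asymp s_T$ and $x_T=o(\sqrt T)$.

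*Lower bound.* Fix $\theta\in(0,1)$. Consider any controllers within the budget that have at most $N=\lfloor\theta x_T\rfloor$ departures. In Lemma 5,
$$\Lambda_j\le j\varphi(0)+\sum_{i<j}|\mu_{t_i}|+2\max_{l\le N}\Big|\sum_{i<l}\sigma_{t_i}\eta_{t_i}\Big|.$$
The last term is $O_P(\sqrt N)$. Let $y$ be the piecewise linear interpolation of the sum of the first two terms. It is nonnegative and nondecreasing, so $\sum_{j<N}y(j)^2\le\int_0^Ny^2$. Rescaling to $[0,1]$ and using (12) gives
$$\Big(\sum_{j<N}\Lambda_j^2\Big)^{1/2}\le g\big(\varphi(0)N^{3/2},\,N\sqrt{2m\mathcal E}\big)+o_P(\sqrt T).$$

By Markov's inequality, $\mathcal E\le E_T/(\theta(1-\varepsilon))$ outside an event of probability at most $\theta(1-\varepsilon)$. When this bound holds, each argument of $g$ is at most $\sqrt\theta$ times the corresponding argument in (6). The value of $g$ is then at most $\sqrt{\theta\kappa T}$. Lemma 5 with $\delta<1-\theta$ gives
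$$\mathbb P(S_T<\log U)\le\theta(1-\varepsilon)+o(1).$$
Hence (3) fails for large $T$.

*Upper bound.* Fix $\theta>1$ with $r:=\theta(1-\varepsilon)<1$, and let $N=\lceil\theta x_T\rceil$. It suffices to treat subsequences along which the two arguments in (6), divided by $\sqrt T$, converge to some $(a,b)$. Then $g(a,b)^2=\kappa$. Choose a continuous, strictly positive $\psi$ with
$$\|\psi\|_{L^2}<1,\qquad\Big\|as+b\int_0^s\psi\Big\|_{L^2}^2>\kappa/\theta.$$

Toss a coin that shows heads with probability $r$. On tails, be honest for the first $N$ steps. On heads, put $\bar\mu_t=\sqrt{2mE_T/(rN)}\,\psi(t/N)$ and use
$$\zeta_t=\frac{\bar\mu_t}{mR_v},\qquad\beta_t=\frac{\bar\mu_t}{mR_\beta}\,\mathbb I_{\{f_t\le0\}}\qquad(t<N).$$
In both cases, play $(\alpha^0,f)$ afterwards.

The extra cost is at most $E_TN^{-1}\sum_{t<N}\psi(t/N)^2$, which is at most $E_T$ for large $T$. The indicator ensures $f_t\beta_t\le0$ for $t<N$. Lemma 4(iii) therefore verifies (3) for $t\le N$.

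Condition on heads, and write $\hat q(s)=\sqrt{N/T}\,q_{\lfloor sN\rfloor}$. The noise and error terms in (7) vanish on this scale, because $\sqrt{N/T}(\sqrt N+M)=o_P(1)$. Since $\beta_t\ge0$, we have, uniformly in $s\in[0,1]$,
$$\hat q(s)\ge\theta^{3/2}as+\frac{\theta^{1/2}b}{mR_v}\int_0^s\psi-o_P(1).$$
For each $\delta>0$, the deterministic part is bounded away from zero on $[\delta,1]$. We also have $f_t=F^cq_t+O(M)$ with $F^c<0$. Hence, with probability tending to one, the indicator equals $1$ for all $\delta N\le t<N$. The indicators at earlier steps change $\hat q$ by only $O(\delta)$. Letting $\delta\downarrow0$ shows that, uniformly in probability,
$$\hat q(s)\to\theta^{3/2}as+\theta^{1/2}b\int_0^s\psi .$$

Consequently, on heads, $T^{-1}\sum_{t<N}q_t^2$ converges in probability to a constant that is at least $\theta\|as+b\int_0^s\psi\|_{L^2}^2>\kappa$. Lemma 4(ii) bounds the probability of a crossing at times $t\ge N$ by $1-r+o(1)$. This is less than $\varepsilon$ for large $T$.

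Letting $\theta\to1$ in both bounds gives $N_T^*\sim x_T$. In case (a), the second argument in (6) is $o(\sqrt T)$. In case (b), the first is. The two explicit formulas follow from $g(a,0)=a/\sqrt3$ and $g(0,b)=2b/\pi$. ∎
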